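Claude

*Autonomous unpublished manuscript*

*Research article*

# The cost of matching the best constant stepsize in smooth convex minimization, with consequences for the manifold proximal gradient method

**Abstract:** Adaptive stepsize rules are often judged against the best constant stepsize, chosen in hindsight for the same problem and starting point. We determine how many oracle calls are needed to match this benchmark. Let $f$ be convex with an $L$-Lipschitz gradient and a minimizer within distance $R$ of the start. Suppose that gradient descent with one of $K$ given stepsizes reaches accuracy $\epsilon$ in $N$ steps, each passing an Armijo test with constant $1/4$. We prove three results. (i) When $N$ and $LR^2/\epsilon$ exceed absolute constants, the randomized oracle complexity, in the worst case over grids and dimensions, is $\Theta(\min\{KN,\sqrt{LR^2/\epsilon}\})$. Thus an optimal method either tries every stepsize or ignores the benchmark and runs Nesterov's method. (ii) For every finite grid and all sufficiently large $N$, there are high-dimensional instances on which any success probability above $1-1/K$ requires $K(N-1)$ calls, at an accuracy exponentially small in $N$. Grid search uses $KN+1$ calls. (iii) On a dyadic grid, $O(N+\log K)$ calls suffice to match the benchmark up to any fixed fraction of the initial gap. The lower bounds allow derivatives of all orders. They carry over to the manifold proximal gradient method on Stiefel manifolds, with no nonsmooth term and with accuracy measured by the objective gap.

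**Keywords:** stepsize tuning; adaptive gradient method; oracle complexity; Armijo line search; proximal point method; Stiefel manifold

**Mathematics Subject Classification:** 65K05, 68Q17, 90C25, 90C60

## 1. Introduction

The manifold proximal gradient method (ManPG) [1] addresses problems of the form

$$\min_{X\in \mathrm{St}(n,r)} F(X):=f(X)+h(X),\qquad \mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\}, \tag{1}$$

with $f$ smooth and $h$ convex. Its speed depends on a proximal parameter $t$, which is the stepsize of a Riemannian gradient method when $h=0$.

Tang and Chen [2] choose $t$ by a Barzilai–Borwein (BB) rule [3]. They compare the resulting method, BB-ManPG, with a grid of fixed parameters run from identical starting points. In their experiments the adaptive rule often performs comparably to the best fixed value, although an oracle that selects this value for each trial is sometimes faster. Their analysis does not bound the loss against this oracle. This raises a question about every adaptive method: *can an untuned algorithm match, on each instance, the run produced by the best constant stepsize?*

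For convex quadratics the answer is yes. All gradient runs from one starting point lie in a common affine Krylov space, and the conjugate gradient method minimizes over that space. For general convex functions, line searches and curvature estimates recover the worst-case guarantees of tuned methods [4–6]. However, an actual tuned run can be far better than its guarantee.

The closest earlier work concerns the price of adaptivity. Khaled and Jin [7], Carmon and Hinder [8], and Attia and Koren [9] compare untuned methods with the worst-case bounds of tuned ones, and their impossibility results use stochastic oracles. The path-dependent guarantees of [10,11] are evaluated along the adaptive method's own iterates. Gupta and Roughgarden [12] learn a stepsize from a sample of instances. The lower bounds of [13,14] concern schedules fixed before the objective is chosen. Lower bounds for restart strategies [15] treat each run as a black box, whereas an optimization algorithm may combine gradients from different runs and query any point. To our knowledge, the oracle complexity of matching an actual tuned run has not been determined before.

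A lower bound has to overcome three obstacles. First, convexity makes local information global, so a minimizer cannot be hidden in an isolated well. Second, the tuned run must decrease the objective at every step while solving a problem that is hard for all other methods. Third, one query must not advance several candidate runs at once.

We deal with these obstacles by adding affine pieces to a hard convex function. Each piece is visible only to a query that uses a coordinate disclosed by the preceding piece. For one stepsize, these pieces make gradient descent follow the *proximal point* trajectory of the hard function. Every other stepsize leads along a decoy path. The underlying hard function is due to Nemirovski and Yudin [16], and its smoothing and randomization follow [17,18]. Combining many hard convex instances into one has also been used in mixed-integer optimization [19].

This paper makes three contributions: (i) a tight complexity bound for matching a tuned run, proved at a constant relative accuracy (Theorem 1); (ii) the optimality of grid search, including the leading constant, for every fixed grid when $N$ is large and the accuracy is sufficiently high (Theorem 2); and (iii) upper bounds showing that coarse grids are much cheaper than fine ones (Theorem 3).

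Section 2 fixes the model, and Section 3 develops the tools for hiding a gradient path. Section 4 proves the complexity bounds. Section 5 transfers the lower bounds to (1), and Section 6 discusses their scope.

## 2. Preliminaries

Let $f$ be a differentiable convex function on a Euclidean space. We call $f$ *$L$-smooth* if $\nabla f$ is $L$-Lipschitz. A point $x$ is *$\epsilon$-optimal* if $f(x)\le \inf f+\epsilon$. A *descent run* with stepsize $t$ and length $N$ is a sequence $x_0,\dots,x_N$ satisfying

$$x_{k+1}=x_k-t\nabla f(x_k),\qquad f(x_{k+1})\le f(x_k)-\frac t4\|\nabla f(x_k)\|^2. \tag{2}$$

The run is *strict* if all these inequalities are strict. The constant $1/4$ corresponds to the default $\delta=1/2$ in [2].

An *algorithm* may be randomized and may query arbitrary points. The oracle returns the value and the gradient. In the lower bounds it may return any further local information, provided that two functions agreeing near the query give the same answer. The output need not be a queried point. The algorithm knows $x_0$, the grid and all numerical parameters.

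Define $\mathcal C(K,N,L,R,\epsilon)$ as the least $Q$ with the following property. For every dimension, every $x_0$ and every grid of $K$ stepsizes, some algorithm making at most $Q$ queries returns an $\epsilon$-optimal point with probability at least $2/3$ whenever

- $f$ is convex and $L$-smooth, with a minimizer within distance $R$ of $x_0$; and
- some stepsize in the grid has a descent run from $x_0$, of length at most $N$, that ends at an $\epsilon$-optimal point.

For a finite convex function $\Phi$ and $\Lambda>0$, the Moreau envelope is

$$e_\Lambda\Phi(x)=\min_{x'}\Big\{\Phi(x')+\frac\Lambda2\|x'-x\|^2\Big\}.$$

It is convex and $\Lambda$-smooth, and it has the same minimum and minimizers as $\Phi$. The minimizing point $\hat x$ depends continuously on $x$, and

$$\nabla e_\Lambda\Phi(x)=\Lambda(x-\hat x)\in\partial\Phi(\hat x),\qquad e_\Lambda\Phi(x)\ge\Phi(\hat x).$$

We use two consequences.

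**(E1)** If an affine minorant $\ell$ of $\Phi$, with gradient $\gamma$, touches $\Phi$ at $x-\gamma/\Lambda$, then $\nabla e_\Lambda\Phi(x)=\gamma$ and $e_\Lambda\Phi(x)=\ell(x)-\|\gamma\|^2/(2\Lambda)$.

**(E2)** If another convex function agrees with $\Phi$ near $\hat x$, then the two envelopes agree near $x$.

A term in a maximum is *active* where it attains the maximum. Throughout, $C,C_1,C_2$ denote absolute constants.

## 3. Hidden gradient paths

Fix integers $K,q\ge1$ and put $T=Kq$. Both constructions have $K$ candidate paths, and following one far enough to test it takes $q$ queries.

### 3.1. Keys and chains

The variable space contains finitely many coordinate blocks $\mathbb R^d$. A *key* is a standard basis vector in a prescribed block. A random instance $f$ depends on a finite list of keys, drawn uniformly subject to being distinct. It also depends on an independent uniform index $J\in\{1,\dots,K\}$.

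The list contains keys $v_1,\dots,v_T$ and $K$ ordered *chains* of $q$ keys each. It may contain further keys, which are never disclosed. A *state* $\omega=(i;k_1,\dots,k_K)$ discloses $v_1,\dots,v_i$ and the first $k_j$ keys of chain $j$, for each $j$. With each state we associate a function $f_\omega$ that depends only on the disclosed keys, and not on $J$.

Fix an integer $m$ independent of $d$. A point $x$ is *blind* in a state if no undisclosed key indexes one of the $m$ largest coordinates, in modulus, of the corresponding block of $x$. Ties are broken by index. If that block has norm at most $b$, every undisclosed key $w$ in it then satisfies

$$|\langle x,w\rangle|\le b/\sqrt m. \tag{3}$$

Each construction specifies an index $j(x,\omega)$ that depends only on $x$ and the disclosed keys. The *successor* $\omega'$ of $\omega$ at $x$ increases $i$ by one. It also increases $k_{j(x,\omega)}$ by one, unless that counter already equals $q$.

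**Lemma 1.** *Suppose that the following hold whenever $x$ is blind in a state $\omega$ with $i<T$:*

*(a) $x$ is not $\epsilon$-optimal for $f$;*

*(b) if $k_J<q$ in the successor $\omega'$, then $f=f_{\omega'}$ near $x$.*

*For every $\zeta>0$ and all sufficiently large $d$, every algorithm making $Q$ queries returns an $\epsilon$-optimal point with probability at most*

$$\frac{\lfloor Q/q\rfloor}{K}+\zeta. \tag{4}$$

*Proof.* We may assume $Q<T$. Run the algorithm against a simulated oracle that starts in the zero state. At each query it passes to the successor $\omega'$ and answers using $f_{\omega'}$.

Condition on the random seed and the keys disclosed so far. The next point is then determined, and each undisclosed key is uniform among the remaining basis vectors of its block. If there are $D$ keys, the probability that some query or the output is not blind is therefore at most $TDm/(d-D)$. This is below $\zeta$ for large $d$.

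The simulation is independent of $J$, and at most $\lfloor Q/q\rfloor$ counters reach $q$. Hence the final state has $k_J=q$ with probability at most $\lfloor Q/q\rfloor/K$. Outside these two events, (b) shows by induction that the simulated and true runs coincide. By (a), the output is then not $\epsilon$-optimal. ∎

### 3.2. A hard function and its proximal path

For $p=(s,z)\in\mathbb R\times\mathbb R^d$, define

$$\psi(p)=\max\Big\{4q-s,\ \ \max_{1\le l\le T}\Big(\sqrt T\langle v_l,z\rangle-\frac{lq}{T}\Big),\ \ 2\sqrt T(\|z\|-5q),\ \ -2q\Big\}. \tag{5}$$

This function is convex and $2\sqrt T$-Lipschitz. At the point

$$p^\circ=\Big(7q,\ -\frac{3q}{\sqrt T}\sum_{l=1}^T v_l\Big),\qquad \|p^\circ\|<8q,$$

every nonconstant term is at most $-3q$. Thus $\min\psi=\psi(p^\circ)=-2q$. For a state $\omega$, let $\psi_\omega$ be obtained by deleting the terms with $l>i$.

**Lemma 2.** *Let $\Lambda\ge10T^2/q$, and let $m$ be sufficiently large in terms of $T$. Suppose that $p$ is blind in a state with $i<T$ and that $\|\hat p-p\|\le2\sqrt T/\Lambda$. Then no term with $l>i+1$ is active at $\hat p$, and $\psi(\hat p)>-3q/2$.*

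*Proof.* Write $\hat p=(\hat s,\hat z)$. If $\|\hat z\|>10q$, the third entry of (5) is positive and exceeds every indexed term.

Otherwise $\|z\|\le11q$. By (3), for large $m$ and every $l>i$,

$$\sqrt T\,|\langle v_l,\hat z\rangle|\le \frac{q}{5T}+\frac{2T}{\Lambda}\le\frac{2q}{5T}.$$

Consecutive offsets differ by $q/T$, so term $i+1$ exceeds all later terms. Its value is at least $-q-2q/(5T)>-3q/2$. ∎

The proximal point method minimizes $\psi$ in $O(q)$ steps, regardless of $T$. For $t\in[1,1.01]$, set $p_0=0$ and

$$p_{k+1}=\arg\min_p\Big\{\psi(p)+\frac{\|p-p_k\|^2}{2t}\Big\},\qquad g_k=\frac{p_k-p_{k+1}}t. \tag{6}$$

Since $g_k\in\partial\psi(p_{k+1})$, the function $a_k(p)=\psi(p_{k+1})+\langle g_k,p-p_{k+1}\rangle$ is an affine minorant of $\psi$.

**Lemma 3.** *The values $\psi(p_k)$ are nonincreasing, $\|g_k\|\le1$, and $0\le\psi(p_k)-a_k(p_k)\le1$. For $k\le q+1$ we have $p_k=(kt,0)$ and $a_k(p)=4q-s$. For $k\ge400q$, the point $p_k$ minimizes $\psi$.*

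*Proof.* The subgradient inequality gives $\psi(p_k)-\psi(p_{k+1})\ge t\|g_k\|^2$. At $(s,0)$ with $s\le4q$, only the first entry of (5) is active. Since $(q+2)t<4q$, this proves the assertion about $k\le q+1$.

Put $g_{-1}=(-1,0)\in\partial\psi(p_0)$. Monotonicity of $\partial\psi$ gives $\langle g_{k-1}-g_k,g_k\rangle\ge0$, and hence $\|g_k\|\le\|g_{k-1}\|\le1$. Moreover,

$$\psi(p_k)-a_k(p_k)\le t\langle g_{k-1}-g_k,g_k\rangle\le t/4.$$

The distance from $p_k$ to the minimizer $p^\circ$ is nonincreasing. If $\psi(p_{k+1})>-2q$, then $g_k$ is also a subgradient of the maximum of the nonconstant terms in (5). Comparing values at $p_{k+1}$ and $p^\circ$ gives $q\le8q\|g_k\|$. Each such step therefore lowers $\psi$ by at least $1/64$. The total available decrease is $6q$, so there are at most $384q$ such steps. ∎

### 3.3. Flattening a convex function

The second construction uses a local modification that preserves convexity. For $E>0$, let $\Gamma_E$ be the convex $C^1$ function that equals $3E/2$ on $(-\infty,E]$, equals the identity on $[2E,\infty)$, and is quadratic in between.

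**Lemma 4.** *Let $B$ be convex and $L_0$-smooth, and let $a_\nu$ be finitely many affine minorants of $B$. Suppose that the cells $\{B-a_\nu\le2E_\nu\}$ are pairwise disjoint. Then*

$$f=B+\sum_\nu\big[\Gamma_{E_\nu}(B-a_\nu)-(B-a_\nu)\big] \tag{7}$$

*is convex and $5L_0$-smooth. Outside the cells, $f=B$. On cell $\nu$ we have $0\le f-B\le3E_\nu/2$, and $\nabla f=\nabla a_\nu$ wherever $B-a_\nu<E_\nu$.*

*Proof.* Near any point, $f$ agrees either with $B$ or with a single function $a+\Gamma_E(D)$, where $D=B-a\ge0$. This function is convex because $\Gamma_E$ is convex and nondecreasing. Its gradient is $\nabla a+\Gamma_E'(D)\nabla D$.

A nonnegative $L_0$-smooth function satisfies $\|\nabla D\|^2\le2L_0D$. On the cell, the local Lipschitz constant of the gradient is thus at most $L_0+\|\nabla D\|^2/E\le5L_0$. Convexity and the Lipschitz bound pass from local to global. The other claims follow from the definition of $\Gamma_E$. ∎

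## 4. Complexity analysis

### 4.1. A tight bound for fine grids

**Proposition 1.** *Let $K,q\ge1$, $\zeta>0$ and $t_j=1+j/(100K)$ for $1\le j\le K$. There is a finitely supported distribution of convex $CK^2q$-smooth functions, with a common starting point $x_0$, having the following properties.*

*(a) The initial gap and the distance from $x_0$ to a minimizer are at most $Cq$.*

*(b) On each instance, some $t_j$ has a strict descent run of length at most $800q$ that ends at a minimizer.*

*(c) Every algorithm making $Q$ queries returns a $(q/2)$-optimal point with probability at most $\lfloor Q/q\rfloor/K+\zeta$.*

*Proof.* Put $S=400q$, $\eta=1/(200K)$ and $\Lambda=C_1K^2q$, with $C_1$ large. Write $p_{j,k}$, $g_{j,k}$ and $a_{j,k}$ for the objects of Lemma 3 with $t=t_j$.

*Construction.* Introduce a variable $y\in\mathbb R^{K+1}\times\mathbb R^d$. Let $e,w_{1,2},\dots,w_{K,2}$ be a fixed orthonormal basis of the first factor. These vectors are always regarded as disclosed. Draw keys $w_{j,k}$ in the second factor for $3\le k\le S$. Chain $j$ is $w_{j,3},\dots,w_{j,q+2}$. Define

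$$y_{j,0}=e,\quad y_{j,1}=(1-t_j)e,\quad y_{j,2}=(1-t_j)^2e+10w_{j,2},$$

$$y_{j,k}=10w_{j,k}\ \ (3\le k\le S),\qquad y_{j,S+1}=0,$$

and

$$\begin{aligned}
A_{j,0}(y)&=\tfrac12\eta^2-\tfrac12\|y-e\|^2,\\
A_{j,1}(y)&=\tfrac12\eta^2-\tfrac12\|y-y_{j,1}\|^2-10\langle y,w_{j,2}\rangle/t_j,\\
A_{j,k}(y)&=5-\tfrac12\|y-y_{j,k}/t_j\|^2-\langle y,y_{j,k+1}\rangle/t_j\qquad(2\le k\le S).
\end{aligned} \tag{8}$$

Set

$$B(p,y)=\psi(p)+\tfrac12\|y\|^2,\qquad \ell_{j,k}(p,y)=a_{j,k}(p)+\tfrac12\|y\|^2+A_{j,k}(y).$$

The quadratic terms cancel, so each *piece* $\ell_{j,k}$ is affine. Its gradient is

$$\gamma_{j,k}=\frac{(p_{j,k},y_{j,k})-(p_{j,k+1},y_{j,k+1})}{t_j},\qquad\|\gamma_{j,k}\|\le15. \tag{9}$$

The pieces $\ell_{j,0}$ coincide and are counted once. Since $a_{j,k}\le\psi$,

$$\ell_{j,k}-B=A_{j,k}-(\psi-a_{j,k})\le A_{j,k}. \tag{10}$$

Let $\Phi$ be the maximum of $B$, the pieces $\ell_{j,k}$ with $k\le q+1$ for all $j$, and the pieces $\ell_{J,k}$ with $q+2\le k\le S$.

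Finally, let $H(u)=0$ for $u\le0$ and $H'(u)=\min\{u,30\}$ for $u\ge0$. The instance is

$$f(u,p,y)=H(u)+e_\Lambda\Phi(p,y),\qquad x_0=(31(S+1),0,e). \tag{11}$$

It is convex and $\Lambda$-smooth.

*The tuned run.* At $y=y_{J,k}$, the function $A_{J,k}$ equals $\eta^2/2$ if $k\le1$ and exceeds $4$ if $2\le k\le S$. Every other function in (8) is at most $-\eta^2$ at this point. All of them are at most $-\eta^2$ at $y=0$.

To check the negative bounds, note that the inner products in (8) are nonnegative at all these points. For a different function $A_{j,l}$ with $l\ge2$, the point has no component along $w_{j,l}$, so $A_{j,l}\le5-49$. For $l\le1$, the points $0,e,y_{1,1},\dots,y_{K,1}$ are at least $2\eta$ apart. Each of them is at distance at least $10$ from every $y_{J,k}$ with $2\le k\le S$.

We claim that $\ell_{J,k}$ is active at $(p_{J,k},y_{J,k})-\gamma_{J,k}/\Lambda$. For large $C_1$, this shift changes each function in (8) by less than $\eta^2/4$. By (10), all other pieces remain below $B$. If $k\le1$, then $\psi=a_{J,k}=4q-s$ at the shifted point. If $k\ge2$, Lemma 3 gives

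$$\psi-a_{J,k}\le1+(2\sqrt T+1)/\Lambda\le2$$

there. In both cases $\ell_{J,k}>B$, which proves the claim.

By (E1) and (9), gradient descent with stepsize $t_J$ visits $(p_{J,k},y_{J,k})$ for $0\le k\le S+1$. We have $\Phi\ge B\ge-2q$ everywhere and $\Phi(p,0)=\psi(p)$. Thus $(p_{J,S+1},0)$ minimizes $\Phi$, and these variables then stay fixed.

For $k\le S+1$, the same formulas give

$$-1\le e_\Lambda\Phi(p_{J,k},y_{J,k})-\psi(p_{J,k})\le56.$$

Hence the envelope increases by at most $57$ in any step. Since $H$ is nondecreasing and $1$-smooth, a step with $t_J\ge1$ lowers $H$ by at least $H'(u)^2/2$. For $k\le S$ we have $u_k\ge30$, so

$$f(x_k)-f(x_{k+1})\ge450-57>\frac{1.01}{4}(30^2+15^2).$$

This proves (2) strictly for these steps. Afterwards only $u$ moves, and (2) remains strict while $u>0$.

Each step either lowers $u$ by at least $30$ or makes it nonpositive. The run therefore reaches a minimizer within $2S=800q$ steps, which proves (b). Since $(0,p^\circ,0)$ is a minimizer, (a) follows as well.

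*Other algorithms.* Define $f_\omega$ by replacing $\psi$ with $\psi_\omega$ in $B$ and keeping only the pieces $\ell_{j,k}$ with $k\le k_j+1$. For these pieces $a_{j,k}=4q-s$, so $f_\omega$ depends only on disclosed keys.

At most one disclosed vector $w_{j,k}$ satisfies $\|y-10w_{j,k}\|<4$. Let $j(x,\omega)$ be its first index if there is one, and let $j(x,\omega)=1$ otherwise.

Let $x$ be blind in a state with $i<T$, and let $(\hat p,\hat y)$ be the minimizing point in $e_\Lambda\Phi(p,y)$. Every subgradient of $\Phi$ has $p$-component of norm at most $2\sqrt T$, so Lemma 2 applies. It gives

$$f(x)\ge\psi(\hat p)>\min f+q/2,$$

which is condition (a) of Lemma 1. It also shows that the terms omitted from $\psi_{\omega'}$ are inactive at $\hat p$.

Now suppose that $k_J<q$ in $\omega'$, and that a piece $\ell_{j,k}$ omitted from $f_\omega$ is active at $(\hat p,\hat y)$. Then $k\ge k_j+2$, where the counters refer to $\omega$, and $A_{j,k}(\hat y)\ge0$ by (10).

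The set $\{A_{j,k}\ge0\}$ is a ball of radius at most $11$ whose center has norm at most $15$. Thus $\|\hat y\|\le26$. The $y$-component of every subgradient of $\Phi$ at $(\hat p,\hat y)$ then has norm at most $26$, and so $\|y-\hat y\|\le26/\Lambda$.

Either $y_{j,k+1}=0$, or its key is undisclosed. For large $m$ and $C_1$, (3) gives $|\langle\hat y,y_{j,k+1}\rangle|\le1/5$. By (8), $\|\hat y-y_{j,k}/t_j\|^2\le10.4$, and therefore

$$\|y-10w_{j,k}\|<4.$$

By blindness, $w_{j,k}$ is disclosed. This forces $k=k_j+2$ and $j=j(x,\omega)$.

We cannot have $k_j=q$, because the piece with $k=q+2$ is present only for $j=J$. Hence $\ell_{j,k}$ is included in $f_{\omega'}$. All terms omitted from $f_{\omega'}$ are therefore inactive at $(\hat p,\hat y)$, and (E2) gives condition (b) of Lemma 1. That lemma proves (c). ∎

**Theorem 1.** *For all $K\ge1$, $N\ge800$ and $L,R,\epsilon>0$ with $LR^2/\epsilon\ge C$,*

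$$\mathcal C(K,N,L,R,\epsilon)=\Theta\Big(\min\Big\{KN,\ \sqrt{LR^2/\epsilon}\Big\}\Big), \tag{12}$$

*with absolute implied constants. The lower bound holds for any local oracle. It holds even if the tuned run ends at an exact minimizer and the initial gap is at most $C\epsilon$.*

*Proof.* Running all $K$ stepsizes and returning the best iterate takes at most $KN+1$ queries. The accelerated gradient method takes $O(\sqrt{LR^2/\epsilon})$ queries [4]. This proves the upper bound.

For the lower bound, the instances of Proposition 1 with parameters $(K',q)$ have $\sqrt{LR^2/\epsilon}\le C_2K'q$. Rescaling the variable and the objective preserves this ratio. It also preserves descent runs, after a corresponding rescaling of the grid.

For the given parameters put $Z=\sqrt{LR^2/\epsilon}/C_2$, which is at least $1$ when $C$ is large. Choose

$$q=\min\{\lfloor N/800\rfloor,\lfloor Z\rfloor\},\qquad K'=\min\{K,\lfloor Z/q\rfloor\}.$$

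Then $\min\{KN/1600,Z/2\}\le K'q\le Z$. Rescale to the prescribed $R$ and $\epsilon$. The resulting functions are $L$-smooth. Add $K-K'$ arbitrary stepsizes to the grid. Proposition 1(c) with $\zeta=1/10$ shows that fewer than $K'q/2$ queries give success probability below $2/3$. ∎

**Remark 1.** Take $N=800$ and $K\ge\sqrt{LR^2/\epsilon}$. Then knowing that some constant stepsize solves the problem exactly in a bounded number of steps does not reduce the order of the worst-case complexity. The optimal competitive ratio against the best descent run, over all constant stepsizes, is therefore $\Theta(\sqrt{LR^2/\epsilon})$.

### 4.2. Arbitrary grids

The grid in Proposition 1 is finely spaced. At high accuracy every grid is hard, and the leading constant can be identified.

**Theorem 2.** *For every grid $t_1<\dots<t_K$ there is an integer $N_0$ with the following property. For $N\ge N_0$ and $\zeta>0$, there are an accuracy $\epsilon>0$ and a finitely supported distribution of convex $(5/t_1)$-smooth functions, with a common starting point, such that:*

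*(a) on each instance, some $t_j$ has a strict descent run of length $N$ that ends at a minimizer;*

*(b) every algorithm making $Q$ queries returns an $\epsilon$-optimal point with probability at most*

$$\frac{\lfloor Q/(N-1)\rfloor}{K}+\zeta.$$

*If every $t_K/t_j$ is an integer, one can take $N_0=3t_K/t_1$. The accuracy $\epsilon$ produced by the proof is exponentially small in $N$.*

*Proof.* We first build a one-dimensional function on which all $K$ runs terminate.

*A common ramp.* By simultaneous Diophantine approximation, there is $b\ge3t_K$ whose distance from each lattice $t_j\mathbb Z$ is less than $t_1/20$. In the divisible case take $b=3t_K$. Put $b'=b-t_1/20$, and choose integers $n_j$ with $n_jt_j\in(b',b'+t_1/10)$. Then $n_j\ge3$. Set $N_0=\max_jn_j$.

Let $H$ vanish on $[b',\infty)$ and satisfy

$$H'(u)=-\min\{1,(b'-u)_+/t_1\}-\lambda(3t_K/2-u)_+. \tag{13}$$

For $0\le\lambda\le1/t_1$, this function is convex and $(1/t_1)$-smooth. Let $u_{j,k}$ be its gradient iterates from $0$ with stepsize $t_j$.

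When $\lambda=0$, we have $u_{j,k}=kt_j$ for $k<n_j$. The distance from $u_{j,n_j-1}$ to $b'$ lies strictly between $0.9t_j$ and $t_j$. A step from any point at such a distance reaches $[b',\infty)$. Each of the $n_j$ steps lowers $H$ by at least $0.45\,t_jH'(u_{j,k})^2$. By continuity, for small $\lambda>0$ every run still terminates after $n_j$ steps and satisfies (2) strictly.

For small $\lambda>0$, each $u_{i,1}$ also differs from every $u_{j,k}$ with $(j,k)\ne(i,1)$. Indeed, a coincidence at $\lambda=0$ requires $t_i=kt_j$ with $k\ge2$, and then

$$u_{i,1}-u_{j,k}=\lambda t_j^2k(k-1)/2+O(\lambda^2).$$

Fix such a $\lambda$, with all $u_{j,1}$ in $(0,3t_K/2)$. On this interval $H$ is strictly convex.

*Construction.* Take $q=N-1$ and $\Lambda=10T^2/q$, and define

$$\varphi(p)=c_0\big[e_\Lambda\psi(p)+2q+(\|p\|-8q)_+^2\big],\qquad \varphi_\rho(p)=\rho^2\varphi(p/\rho).$$

Choose $c_0>0$ so that these functions are $(1/t_1)$-smooth. The minimum of $\varphi_\rho$ is $0$, attained at $\rho p^\circ$. Because $\varphi_\rho$ grows superlinearly, every vector is the gradient of one of its tangent affine functions.

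Let $y=(y^1,\dots,y^K)$ consist of $K$ blocks $\mathbb R^d$, and write $\|y\|_*^2=\sum_j\|y^j\|^2/t_j$. Chain $j$ consists of keys $w_{j,2},\dots,w_{j,N}$ in block $j$. Its last key serves only as a counter. For $\beta>0$ put

$$\beta_k=10^{-k}\beta,\qquad y_{j,k}=\beta_k\sqrt{t_j}\,w_{j,k}\ \ (2\le k\le N-1),\qquad y_{j,1}=y_{j,N}=0.$$

We choose $m$ and $d$ as required by Lemmas 1 and 2, with $m\ge10$. We then take $\beta$ small, and finally $\rho$ small. The base function is

$$B(u,y,p)=H(u)+\tfrac12\|y\|_*^2+\varphi_\rho(p),\qquad x_0=0.$$

For $1\le k\le N-1$, let $\ell_{j,k}$ be the tangent to $H$ at $u_{j,k}$ plus the tangent to $\frac12\|y\|_*^2$ at $y_{j,k}-y_{j,k+1}$. To $\ell_{J,N-1}$ alone, add a tangent to $\varphi_\rho$ with gradient

$$(\bar p-\rho p^\circ)/t_J,\qquad\text{where }\bar p=-t_J\nabla\varphi_\rho(0).$$

All these functions are affine minorants of $B$. Give $\ell_{j,k}$ the height $E_k=\beta_k^2/36$, and call $\{B-\ell_{j,k}\le2E_k\}$ cell $(j,k)$.

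For $k\ge2$, every point of this cell satisfies

$$\|y-y_{j,k}\|_*\le\beta_k/3+\beta_k/10<\beta_k/2. \tag{14}$$

The centers $y_{j,k}$ are mutually orthogonal and have norms $\beta_k$. The balls of radii $\beta_k/2$ around them are therefore pairwise disjoint and avoid $y=0$.

For $k=1$, choose disjoint compact neighborhoods $U_j\subset(0,3t_K/2)$ of the points $u_{j,1}$. By strict convexity, we may assume that on $U_j$ the function $H$ exceeds its tangents at all other $u_{i,k}$ by a positive constant. For small $\beta$, cell $(j,1)$ lies in $\{u\in U_j\}$ and no other cell meets this set.

All cells are thus disjoint. Let $f$ be the function given by Lemma 4. It is convex, nonnegative and $(5/t_1)$-smooth.

*The tuned run.* The point $x_0$ lies in no cell, so a step of size $t_J$ gives $x_1=(u_{J,1},0,\bar p)$. At $x_k=(u_{J,k},y_{J,k},\bar p)$, with $1\le k\le N-1$, we have

$$B(x_k)-\ell_{J,k}(x_k)\le\beta_k^2/200+O(\rho^2)<E_k.$$

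Hence $\nabla f(x_k)=\nabla\ell_{J,k}$. By induction the run visits these points and ends at $x_N=(u_{J,N},0,\rho p^\circ)$. This point lies in no cell, and $f(x_N)=0$.

For $k=0,1$, the strict inequality (2) for $H$ absorbs the remaining terms, which are $O(\beta^2+\rho^2)$. For $k\ge2$, the decrease of $f-H$ is at least

$$\tfrac12\beta_k^2-\big(\tfrac12+\tfrac1{24}\big)\beta_{k+1}^2-O(\rho^2).$$

The variables $(y,p)$ contribute at most $\frac14(\beta_k^2+\beta_{k+1}^2)+O(\rho^2)$ to the decrease required by (2). Since $\beta_{k+1}=\beta_k/10$, the test holds strictly for small $\rho$. This proves (a).

*Other algorithms.* Define $f_\omega$ by (7), using $\psi_\omega$ and only the cells with $k\le k_j$, and omitting the extra tangent in $\ell_{J,N-1}$.

If $u\in U_j$, put $j(x,\omega)=j$. Otherwise, if $\|y-y_{j,k}\|_*<\beta_k/2$ for a disclosed key $w_{j,k}$ with $k\le N-1$, put $j(x,\omega)=j$. In all remaining cases put $j(x,\omega)=1$.

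Let $x$ be blind in a state with $i<T$. Blindness is invariant under scaling. Lemma 2 therefore gives $f(x)\ge\varphi_\rho(p)>\epsilon$ for $\epsilon=c_0\rho^2q/2$. By Lemma 2 and (E2), replacing $\psi$ with $\psi_{\omega'}$ does not change $B$ near $x$.

Suppose that $x$ lies in cell $(j,k)$. If $k\ge2$, then (14) shows that its $w_{j,k}$-coordinate exceeds one third of the norm of its block. Since $m\ge10$, this key is disclosed. Thus, for every $k$, we have $k\le k_j+1$ and $j=j(x,\omega)$.

In the successor state, the counter of chain $j$ is therefore at least $k$. If $k_J<q$ in that state, the cell is not the exceptional cell $(J,N-1)$, and $f=f_{\omega'}$ near $x$. Lemma 1 proves (b). ∎

### 4.3. Upper bounds for coarse grids

Convexity does allow some savings when the stepsizes have very different scales. Let $f$ be convex, differentiable and bounded below, and put $\Delta=f(x_0)-\inf f$. No smoothness constant is needed in this subsection. Part (b) of the next lemma adapts the usual comparison argument for discretized gradient flows; see [20].

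**Lemma 5.** *Let $x_0,\dots,x_N$ be a descent run with stepsize $t$.*

*(a) We have $f(x_0)-f(x_N)\le4Nt\|\nabla f(x_0)\|^2$.*

*(b) Let $x'_0=x_0,\dots,x'_{N'}$ be a descent run with stepsize $t'\ge t$ and $N't'\ge2Nt$. Then $f(x'_{N'})\le f(x_N)+16\Delta/N'$.*

*Proof.* Put $D=f(x_0)-f(x_N)$. By (2) and the Cauchy–Schwarz inequality, $\|x_N-x_0\|^2\le4NtD$. Convexity gives $D\le\|\nabla f(x_0)\|\,\|x_N-x_0\|$, and (a) follows.

For (b), interpolate both runs linearly, with $x(kt)=x_k$ and $x'(lt')=x'_l$. Put $x(\tau)=x_N$ for $\tau\ge Nt$. For $kt<\tau<(k+1)t\le Nt$ and any fixed point $v$, convexity gives

$$\frac{d}{d\tau}\,\tfrac12\|x(\tau)-v\|^2\le f(v)-f(x_k)+t\|\nabla f(x_k)\|^2,\qquad f(x(\tau))\le f(x_k). \tag{15}$$

The same inequalities hold for $x'$.

Apply these bounds to the derivative of $\frac12\|x(\tau)-x'(\tau)\|^2$. For $\tau<Nt$, the function values have a nonpositive sum. For $Nt<\tau<N't'$, they contribute at most $f(x_N)-f(x'_{N'})$. By (2), the gradient terms integrate to at most $4(t+t')\Delta$. Hence

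$$(N't'-Nt)\big(f(x'_{N'})-f(x_N)\big)\le8t'\Delta,$$

which proves (b). ∎

By convexity, the stepsizes that pass (2) at $x_0$ form an interval with left endpoint $0$. This justifies the bisection in the following procedure.

**Algorithm 1.** Descending grid search.

1. **Input:** $x_0$, a grid of $K$ stepsizes, and a cap $N_{\max}\in\mathbb N\cup\{\infty\}$.
2. Find by bisection the largest grid value $\bar t$ that passes (2) at $x_0$.
3. Take the grid values $t\le\bar t$ in decreasing order. For each, run gradient descent from $x_0$ until (2) fails or $N_{\max}$ steps have been taken.
4. Throughout, record the best point evaluated.

**Theorem 3.** *Suppose that some grid value has a descent run $x_0,\dots,x_N$ with $N\ge1$. Put $Q_0=1+\lceil\log_2(K+1)\rceil$.*

*(a) Let $K_N$ be the largest number of grid values in an interval $(\tau,16N\tau]$. With $N_{\max}=N$, Algorithm 1 finds a point with value at most $f(x_N)$ within $Q_0+NK_N$ queries.*

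*(b) Suppose that the grid is dyadic, that is, $t_{j+1}=2t_j$, and let $N_{\max}=\infty$. For every $\theta\in(0,1)$, Algorithm 1 finds a point with value at most $f(x_N)+\theta\Delta$ within*

$$Q_0+3N+(16/\theta+1)\log_2(16N)$$

*queries.*

*Proof.* Let $t$ be the stepsize of the given run. Step 2 costs at most $Q_0$ queries and gives $\bar t\ge t$. If $\bar t\ge16Nt$, then (2) and Lemma 5(a) show that the point $x_0-\bar t\nabla f(x_0)$, already evaluated, has value at most $f(x_N)$.Otherwise $t$ is among the first $K_N$ values tried. Each step costs one query, which proves (a).

For (b), write $\bar t=2^It$ with $I<\log_2(16N)$. For $1\le i\le I$, put

$$N_i=\lceil\max\{16/\theta,\ 2^{1-i}N\}\rceil.$$

The run with stepsize $2^it$ either fails within $N_i$ queries or reaches the required value by Lemma 5(b). If all these runs fail, the run with stepsize $t$ takes another $N$ queries. Finally, $\sum_iN_i\le2N+I(16/\theta+1)$. ∎

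**Corollary 1.** *Consider a dyadic grid of size $K$ and $N\ge3$. On smooth convex functions in unrestricted dimension, the worst-case number of queries needed to attain the final value of the best descent run of length $N$, with probability at least $2/3$, is $\Theta(N\min\{K,\log N\})$, up to an additive $O(\log K)$.*

*Proof.* Theorem 3(a) gives the upper bound. For the lower bound, apply Theorem 2 to $\min\{K,1+\lfloor\log_2(N/3)\rfloor\}$ consecutive grid values. ∎

**Remark 2.** It matters that the benchmark is tuned for a particular start. Suppose that a stepsize $t$ has a descent run halving the gap within $N$ steps from *every* point of the initial sublevel set. Lemma 5(a) then gives

$$f(x)-\inf f\le8Nt\|\nabla f(x)\|^2$$

throughout that set. Backtracking by halving, from any trial value at least $t$, accepts a stepsize at least $t/2$. It thus removes at least a fraction $1/(64N)$ of the gap in each iteration.

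## 5. Consequences on the Stiefel manifold

When $h=0$, the unit ManPG step is

$$X^+=\mathrm{Retr}_X(-t\,\mathrm{grad}F(X)),$$

where we use the polar retraction. With $\delta=1/2$, its monotone acceptance test is the Riemannian form of (2). Passing this test implies passing the nonmonotone test of [2] for every window length.

**Corollary 2.** *Fix $r\ge1$. For sufficiently large $n$, each distribution in Proposition 1 or Theorem 2 yields instances of (1) with $h=0$, a common starting point, and an ambient objective that is convex with the same smoothness constant. With the accuracy rescaled:*

*(a) ManPG with one of the grid values accepts every unit step and attains the required objective gap within the stated number of iterations;*

*(b) the stated bound on the success probability holds for every algorithm, including those that query points off the manifold.*

*Proof.* Choose $X^\circ\in\mathrm{St}(n,r)$, and let $P$ be the orthogonal projection onto its tangent space. Identify the domain of $f$ with this space, adding unused variables if necessary. For $\varrho>0$ define

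$$F_\varrho(X)=\varrho^2f\big(P(X-X^\circ)/\varrho\big). \tag{16}$$

This function is convex and has the same smoothness constant as $f$.

Near $X^\circ$, the map $X\mapsto x=P(X-X^\circ)/\varrho$ is a chart. For small $\varrho$ its image contains any prescribed bounded set. We may thus choose $X_0$ with coordinate $x_0$, and the minimum of $F_\varrho$ on the manifold is $\varrho^2\min f$.

For bounded $x$, we have $\mathrm{grad}F_\varrho(X)=\varrho\nabla f(x)+O(\varrho^2)$. Since $\mathrm{Retr}_X(V)=X+V+O(\|V\|^2)$, a unit step reads

$$x^+=x-t\nabla f(x)+O(\varrho).$$

There are finitely many instances, and their tuned runs are finite and strict. For small $\varrho$, all unit steps are therefore accepted, and the final gap is $o(\varrho^2)$ as $\varrho\to0$. This proves (a) with accuracy $\varrho^2\epsilon$.

Any query to $F_\varrho$ can be answered by one query to $f$. Any $\varrho^2\epsilon$-optimal point on the manifold gives an $\epsilon$-optimal point of $f$. This proves (b). ∎

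Two cases relate directly to the comparison in [2].

*The safeguard.* Suppose that $t\in[1/L,c/L]$, with $c$ sufficiently large. Take $q=1$ and $K$ proportional to $\sqrt c$ in Proposition 1. Tuned ManPG then reduces the gap to a fixed small fraction of its initial value within $800$ iterations. Every algorithm that does so with probability at least $2/3$ needs $\Omega(\sqrt c)$ queries on some instance. This applies to BB-ManPG and to any other rule based on secants, line searches or Hessians.

*The parameter grid.* The grid used in [2] contains

$$\{5,10,20,50,100,200,1000\}/L.$$

Theorem 2 applies to these seven values with smoothness constant $L$ and $N_0=600$. For $N\ge600$ and sufficiently high accuracy, matching the best run with any fixed probability above $6/7$ requires $7(N-1)$ queries in the worst case. This is essentially the cost of performing all seven runs.

## 6. Conclusion

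For smooth convex functions in unrestricted dimension, the worst-case cost of matching a tuned descent run is the smaller of the costs of grid search and accelerated gradient descent, up to constant factors. The lower bound comes from making one gradient run follow a hidden proximal point trajectory. For each fixed grid, grid search has the optimal leading constant when runs are long and the accuracy is sufficiently high. Dyadic grids can nevertheless be matched with constant overhead at any fixed relative accuracy, apart from an initial bisection.

These results have three limitations. They are worst-case statements in high dimension, with unoptimized constants, and do not conflict with the good performance of adaptive rules in experiments. The manifold bounds measure the objective gap rather than the stationarity residual. Finally, the hard objectives are not quadratics with an $\ell_1$ penalty, so the cost of tuning on compressed modes and sparse principal component analysis remains open.

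## References

1. S. Chen, S. Ma, A. M. C. So, T. Zhang, Proximal gradient method for nonsmooth optimization over the Stiefel manifold, *SIAM J. Optim.*, **30** (2020), 210–239.
2. D. Tang, L. Chen, Barzilai–Borwein stepsizes with nonmonotone line search for proximal gradient methods on the Stiefel manifold, *J. Ind. Manag. Optim.*, **22** (2026), 6539–6558.
3. J. Barzilai, J. M. Borwein, Two-point step size gradient methods, *IMA J. Numer. Anal.*, **8** (1988), 141–148.
4. Y. Nesterov, Gradient methods for minimizing composite functions, *Math. Program.*, **140** (2013), 125–161.
5. Y. Malitsky, K. Mishchenko, Adaptive proximal gradient method for convex optimization, arXiv:2308.02261.
6. T. Li, G. Lan, A simple uniformly optimal method without line search for convex optimization, arXiv:2310.10082.
7. A. Khaled, C. Jin, Tuning-free stochastic optimization, *Proc. Int. Conf. Mach. Learn.*, 2024.
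8. Y. Carmon, O. Hinder, The price of adaptivity in stochastic convex optimization, *Proc. Conf. Learn. Theory*, 2024.
9. A. Attia, T. Koren, How free is parameter-free stochastic optimization?, *Proc. Int. Conf. Mach. Learn.*, 2024.
10. A. Mishkin, A. Khaled, Y. Wang, A. Defazio, R. M. Gower, Directional smoothness and gradient methods: Convergence and adaptivity, *Adv. Neural Inf. Process. Syst.*, 2024.
11. W. Gao, Y. C. Chu, Y. Ye, M. Udell, Gradient methods with online scaling, arXiv:2411.01803.
12. R. Gupta, T. Roughgarden, A PAC approach to application-specific algorithm selection, *SIAM J. Comput.*, **46** (2017), 992–1017.
13. J. Ma, Y. Chen, A lower bound for stepsize-based acceleration of gradient descent, arXiv:2608.10418.
14. Y. Jeong, Y. Hong, Silver rate is sharp for gradient descent, arXiv:2611.30100.
15. M. Luby, A. Sinclair, D. Zuckerman, Optimal speedup of Las Vegas algorithms, *Inform. Process. Lett.*, **47** (1993), 173–180.
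16. A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
17. C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity*, **31** (2015), 1–14.
18. B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, *Adv. Neural Inf. Process. Syst.*, 2016.
19. A. Basu, H. Jiang, P. Kerger, M. Molinaro, Information complexity of mixed-integer convex optimization, *Proc. Integer Program. Combin. Optim.*, 2023.
20. R. H. Nochetto, G. Savaré, C. Verdi, A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations, *Comm. Pure Appl. Math.*, **53** (2000), 525–589.
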